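# Dimension-Free Kernel Bounds for Decision Trees and Normal Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk, Smola and Williamson use a kernel machine to bound from below the size of any decision tree or disjunctive normal form (DNF) that fits a sample. For unrestricted depth their bound decays exponentially in the number $n$ of attributes. We ask what the machine certifies once the dimension is scaled out, and find that the answer differs for the two classes. On $m$ examples, their bound on the number of leaves can be multiplied by $2^n/m$, and this factor is optimal. More generally, for the conjunction kernel with weight $\epsilon\ge1$, radius $R$ and margin $\rho$, a tree with $s$ leaves guarantees $R^2/\rho^2\le m\,s^{\log_2(1+1/\epsilon)}$, with equality for parity. For DNF with $s$ terms the worst case is $ms^2$, up to a polylogarithmic factor in $s$, for every fixed $\epsilon\ge1$. The norm bound behind these results fails for every $\epsilon<1$.

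## 1 Introduction

Finding the smallest decision tree that fits a sample is hard, so it is useful to have lower bounds that are easy to compute. Kowalczyk, Smola and Williamson [5] obtained such bounds from the kernel whose features are the conjunctions of literals. If all conjunctions have weight one and the sample has margin $\rho$, then a consistent tree with $s$ leaves satisfies $s\ge\rho^{-2}$, and a consistent DNF with $s$ terms satisfies $1+4s\ge\rho^{-2}$.

These certificates are very sensitive to the dimension. Appending a constant attribute halves them, and we will see that $\rho^{-2}<1$ on *every* sample of $m$ distinct points with $n>2\log_2m$ attributes. We therefore ask how small a margin a formula of size $s$ can force on $m$ examples, relative to the radius $R$ of the data in feature space, when $n$ is arbitrary. Widely separated points give $R^2/\rho^2\approx m$ whatever their labels, so the quantity to study is

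$$\Gamma:=\frac{R^2}{m\rho^2}.$$

Earlier analyses of Boolean kernels, such as [3, 4], express their bounds in terms of $n$. The closest dimension-free results that we know concern the estimation of probabilities from records with erased attributes [2, 6, 8]. The estimator of [2], combined with Lemma 1 below, gives $\Gamma=O(s^2)$ for trees and DNF alike. We replace this by an exact bound for trees, and show that for DNF the exponent 2 cannot be improved.

Section 2 fixes notation. Section 3 connects the kernel with erasures and shows that disjoint conjunctions have orthogonal estimators. Section 4 contains the bound for trees, the improved test, and the proof that the range of weights is the largest possible. Section 5 constructs the hard DNF. We close with a discussion.

## 2 Boolean Formulae and their Kernel

Let $\mathbf B=\{0,1\}$. A *sample* consists of a set $X=\{\mathbf x_1,\dots,\mathbf x_m\}\subseteq\mathbf B^n$ of distinct inputs, with labels $y_i\in\{\pm1\}$. A *term* $C$ is a conjunction of $|C|\ge0$ literals on distinct attributes, viewed as a $\{0,1\}$-valued function. Two terms are *disjoint* if one contains a literal and the other its negation. A DNF is a disjunction of terms.

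A *decision tree* tests one attribute at each inner node and outputs $\pm1$ at each leaf. We may assume that no attribute is tested twice on a path. The leaves are then pairwise disjoint terms.

**Kernel** For a weight $\epsilon>0$ let

$$k_\epsilon(\mathbf x,\mathbf x')=\sum_C\epsilon^{|C|}C(\mathbf x)C(\mathbf x')=(1+\epsilon)^{n-\Delta(\mathbf x,\mathbf x')},$$

where $\Delta$ is the Hamming distance. This is the kernel of [5, Eq. (6)], with the complemented attributes included as in that paper. Write

$$R^2=(1+\epsilon)^n,\qquad \theta=\frac1{1+\epsilon},\qquad \beta=\log_2\Big(1+\frac1\epsilon\Big).$$

Then $k_\epsilon=R^2\theta^\Delta$ is a multiple of a Gaussian kernel, and is strictly positive definite.

Choose unit vectors $\psi(\mathbf x)$ with $\langle\psi(\mathbf x),\psi(\mathbf x')\rangle=\theta^{\Delta(\mathbf x,\mathbf x')}$. For $g:\mathbf B^n\to\mathbb R$ put

$$Q(g):=\Big\|\sum_{\mathbf x}g(\mathbf x)\psi(\mathbf x)\Big\|^2=\sum_{\mathbf x,\mathbf x'}g(\mathbf x)g(\mathbf x')\theta^{\Delta(\mathbf x,\mathbf x')}.$$

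Note that $Q(g\otimes g')=Q(g)Q(g')$. The norms $\|g\|_1,\|g\|_2$ and the pairing $\langle g,f\rangle$ refer to counting measure.

**Sample Norm** We rescale the kernel to $\tilde k:=m\theta^\Delta$. Let $\|f\|_X$ be the least norm, in the reproducing kernel Hilbert space of $\tilde k$, of a function that agrees with $f$ on $X$. Its square is the quadratic form of the inverse Gram matrix, so

$$\|f\|_X^2=\max\Big\{\frac{\langle g,f\rangle^2}{mQ(g)}\;:\;g\ne0,\ \operatorname{supp}g\subseteq X\Big\}.\tag{1}$$

Let $\rho$ be the maximal margin of the sample under $k_\epsilon$, for hyperplanes through the origin. Then

$$\Gamma=\min\{\|f\|_X^2:\ y_if(\mathbf x_i)\ge1\text{ for all }i\}.\tag{2}$$

In particular, if $g\neq0$ is supported on $X$ and $y_ig(\mathbf x_i)\ge0$ for all $i$, then

$$\Gamma\ge\frac{\|g\|_1^2}{mQ(g)}.\tag{3}$$

To keep supports small we use Maurey's sampling argument [7]. Given $\nu$ with $\|\nu\|_1=w>0$, draw $\mathbf v_1,\dots,\mathbf v_M$ independently from $|\nu|/w$, and let $\hat\nu=\frac wM\sum_j\operatorname{sign}(\nu(\mathbf v_j))\,\delta_{\mathbf v_j}$. The mean of $\hat\nu$ is $\nu$, and the variances of the independent summands add in feature space. Hence, for every $g$,

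$$\mathbb E\,Q(g+\hat\nu)\le Q(g+\nu)+w^2/M.\tag{4}$$

## 3 Erased Attributes and the Sample Norm

Let $S\subseteq\{1,\dots,n\}$ contain each index independently with probability $1-\theta$. We regard the attributes outside $S$ as erased. An *estimator* of $f$ is a function $F(\mathbf x,S)$ that depends only on $S$ and the projection $\mathbf x_S$, and satisfies $\mathbb E F(\mathbf x,S)=f(\mathbf x)$ for all $\mathbf x$.

**Lemma 1** *For every $\epsilon>0$ and every estimator $F$ of $f$,*

$$\|f\|_X^2\le\frac1m\sum_{\mathbf x\in X}\mathbb E F(\mathbf x,S)^2.$$

**Proof** Let $g$ be supported on $X$. For each $\mathbf v$ in $X_S=\{\mathbf x_S:\mathbf x\in X\}$, let $g_S(\mathbf v)$ be the sum of $g$ over the points with projection $\mathbf v$. Since $\Pr[\mathbf x_S=\mathbf x'_S]=\theta^{\Delta(\mathbf x,\mathbf x')}$, we have

$$Q(g)=\mathbb E\sum_{\mathbf v\in X_S}g_S(\mathbf v)^2,\qquad \langle g,f\rangle=\mathbb E\sum_{\mathbf v\in X_S}g_S(\mathbf v)F(\mathbf v,S).$$

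Every $\mathbf v$ comes from at least one point of $X$. Cauchy–Schwarz therefore gives $\langle g,f\rangle^2\le Q(g)\sum_{\mathbf x\in X}\mathbb EF(\mathbf x,S)^2$. Now apply (1). ■

Put $\zeta_i=1$ if $i\notin S$, and $\zeta_i=-1/\epsilon$ if $i\in S$. These variables are independent, and

$$\mathbb E\zeta_i=0,\qquad \mathbb E\zeta_i^2=1/\epsilon.\tag{5}$$

**Lemma 2 (Disjoint Terms)** *Let $\epsilon\ge1$. For pairwise disjoint terms $C_1,\dots,C_s$, real numbers $c_j$, and every $X$,*

$$\Big\|\sum_jc_jC_j\Big\|_X^2\le\sum_jc_j^2.$$

**Proof** Let $V_j(\mathbf x)$ be the set of attributes at which $\mathbf x$ violates a literal of $C_j$, and put

$$F_j(\mathbf x,S)=\prod_{i\in V_j(\mathbf x)}\zeta_i=(-1/\epsilon)^{|S\cap V_j(\mathbf x)|}.$$

This is the unbiased estimator of [2]; see also [8, Section 1.4]. It depends only on the visible attributes, and its mean is $C_j(\mathbf x)$ by (5).

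For $j\ne j'$ the two terms contain opposite literals, and $\mathbf x$ violates exactly one of these. Hence $V_j(\mathbf x)\ne V_{j'}(\mathbf x)$, and (5) gives $\mathbb E F_jF_{j'}=0$. Consequently

$$\mathbb E\Big(\sum_jc_jF_j\Big)^2=\sum_jc_j^2\,\epsilon^{-|V_j(\mathbf x)|}\le\sum_jc_j^2,\tag{6}$$

and Lemma 1 applies. ■

## 4 Complexity Bounds for Trees

Lemma 2 gives $\Gamma\le s$ for a tree with $s$ leaves. For $\epsilon>1$ more is true. The average of the middle expression in (6) over uniform $\mathbf x$ is the expected size of the tree under a random restriction, which is at most $s^\beta$ [9]. We need this bound at every point, and (6) does not provide it: at the last leaf of a decision list the expression equals $1+(s-1)/\epsilon$. We therefore adapt the estimator to the sizes of the subtrees.

**Theorem 3** *Let $\epsilon\ge1$. Every decision tree $f$ with $s$ leaves satisfies $\|f\|_X^2\le s^\beta$ for all $n$ and $X$. If $f$ fits the sample, then*

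$$R^2/\rho^2\le m\,s^{\beta}.\tag{7}$$

*When $s$ is a power of two, equality holds for a sample with $m=s$, and is approached for every $m$ that is a multiple of $s$.*

**Proof** We construct by induction an estimator $F$ with $\mathbb EF(\mathbf x,S)^2\le s^\beta$ for all $\mathbf x$, involving only the attributes tested by the tree. Lemma 1 and (2) then give both bounds. For a single leaf, let $F$ be its label.

Suppose that the root tests attribute $i$, and that the subtrees have $s_0,s_1$ leaves and estimators $F_0,F_1$. These do not involve $x_i$ and are independent of $\zeta_i$. For $\tau\in[0,1]$ set

$$F_*=(1-\tau)F_0+\tau F_1,\qquad F=F_{x_i}+\zeta_i(F_*-F_{x_i}).$$

If $i$ is erased then $F=F_*$, so $F$ uses only visible attributes. By (5), its mean is $f(\mathbf x)$ and

$$\mathbb EF^2=\mathbb EF_{x_i}^2+\epsilon^{-1}\,\mathbb E(F_*-F_{x_i})^2.$$

Put $a=(s_0/s)^{\beta/2}$ and $b=(s_1/s)^{\beta/2}$. By induction and the triangle inequality, $\mathbb E(F_0-F_1)^2\le s^\beta(a+b)^2$. Thus

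$$s^{-\beta}\,\mathbb EF^2\le\max\Big\{a^2+\frac{\tau^2(a+b)^2}\epsilon,\ \ b^2+\frac{(1-\tau)^2(a+b)^2}\epsilon\Big\}.$$

Choose $\tau=\sqrt{1-a^2}\big/\big(\sqrt{1-a^2}+\sqrt{1-b^2}\big)$. Both entries are at most one provided that

$$\frac{\sqrt{1-a^2}+\sqrt{1-b^2}}{a+b}\ge\epsilon^{-1/2}.\tag{8}$$

To prove (8), let $p=s_0/s$ and $A(p)=\arccos p^{\beta/2}$. The left side is $\tan\frac12\big(A(p)+A(1-p)\big)$. At $p=\frac12$ it equals $\sqrt{2^\beta-1}=\epsilon^{-1/2}$. By symmetry it suffices to show that $A(p)+A(1-p)$ is nondecreasing on $[\frac12,1)$. Since $A'(p)=-\frac\beta2(p^{2-\beta}-p^2)^{-1/2}$, this amounts to

$$p^{2-\beta}-(1-p)^{2-\beta}\ge2p-1.$$

The two sides agree at $p=\frac12$ and at $p=1$. The left side is concave between these points because $0<\beta\le1$. This proves (8).

For sharpness let $s=2^\ell$, let $X=\mathbf B^\ell$, and label $X$ by parity. Taking $g(\mathbf x_i)=y_i$ gives $Q(g)=(2-2\theta)^\ell$, so (3) yields $\Gamma\ge(1-\theta)^{-\ell}=s^\beta$. For $m=sN$, take $N$ copies of this sample, distinguished by additional attributes on which any two copies are at distance at least $D$. Then $Q(g)\le(2-2\theta)^\ell N(1+N\theta^D)$, and so $\Gamma\ge s^\beta/(1+N\theta^D)$. Let $D\to\infty$. ■

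**Rescaled Perceptron Test** Theorem 3 bounds the norm of the tree itself, so it also applies to trees that make errors. Let $\operatorname{err}(f)$ be the number of misclassified examples.

**Corollary 4** *Let $\epsilon\ge1$ and $\lambda>0$. For every decision tree $f$ with $s$ leaves and every nonzero $\vec\alpha\in[0,\infty)^m$,*

$$s^\beta+\frac4\lambda\operatorname{err}(f)\ \ge\ \frac{\big(\sum_i\alpha_i\big)^2}{m\sum_{i,j}\alpha_i\alpha_jy_iy_j\theta^{\Delta(\mathbf x_i,\mathbf x_j)}+\lambda\|\vec\alpha\|^2}.\tag{9}$$

**Proof** Put $g(\mathbf x_i)=\alpha_iy_i$. By (1) and Theorem 3,

$$\sum_i\alpha_i=\langle g,f\rangle+2\!\!\sum_{i:f(\mathbf x_i)\ne y_i}\!\!\alpha_i\le\sqrt{s^\beta}\sqrt{mQ(g)}+\sqrt{4\operatorname{err}(f)/\lambda}\,\sqrt{\lambda\|\vec\alpha\|^2}.$$

Apply Cauchy–Schwarz to the two summands. ■

For $\epsilon=1$ the left side of (9) is the cost complexity of CART [1]. The tests of [5], with unit weights and unrestricted degree, use the same inequality with $2^n$ in place of $m$. As $m\le2^n$, the new bound is never weaker. For $\lambda\to0$ it is larger by the factor $2^n/m$, and Theorem 3 shows that no larger factor is valid in general.

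The algorithms of [5] need only be run with $\tilde k$. For instance, their regularized perceptron increments $\alpha_j$ when $y_j\sum_i\alpha_iy_i\tilde k(\mathbf x_i,\mathbf x_j)+\lambda\alpha_j\le0$. Such a step raises the denominator of (9) by at most $m+\lambda$. Hence $t$ updates certify a cost of at least $t/(m+\lambda)$.

Every sample is fitted by a tree with at most $m$ leaves. For $\epsilon=1$, (7) therefore gives $\rho^{-2}\le m^2/2^n$, which is the decay claimed in the introduction.

**The Critical Weight** Estimation from erased records changes character when more than half of the attributes are erased [8], that is, when $\epsilon<1$. Lemma 1 is only an upper bound, so this does not by itself imply anything for the kernel. The next result shows that the sample norm has the same threshold.

**Theorem 5** *For every $0<\epsilon<1$ there is $c>0$ with the following property. For arbitrarily large $m$ there are a set $X$ of $m$ points and a decision tree $f$ with $O(\log m)$ leaves such that $\|f\|_X^2\ge m^c$.*

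**Proof** Since $\theta>\frac12$, we can fix $j$ with $\theta^{2j+1}\binom{2j}j\ge3$. Take $\ell=2j+1$ blocks of $N$ attributes each. On one block, let $U$ be the uniform distribution on the $N$ unit vectors, and let $W=U-\theta\delta_{\mathbf 0}$. Direct computation gives $Q(W)=(1-\theta^2)/N$.

For a set $I$ of blocks, let $W_I$ be the tensor product of $W$ on the blocks in $I$ and $\delta_{\mathbf 0}$ on the others. Then $U^{\otimes\ell}=\sum_I\theta^{\ell-|I|}W_I$. Let $g_0$ be the part of this sum with $|I|\le j$. We have

$$Q(U^{\otimes\ell}-g_0)\le4^\ell N^{-j-1},\qquad|\operatorname{supp}g_0|\le2^\ell(N+1)^j,$$

$$|g_0(\mathbf 0)|=\theta^\ell\,\Big|\sum_{i\le j}(-1)^i\binom\ell i\Big|=\theta^\ell\binom{2j}j\ge3.$$

In $U^{\otimes\ell}-g_0$, replace $U^{\otimes\ell}$ by the empirical distribution of $M=\lceil N^{j+1/2}\rceil$ draws. By (4), some outcome gives a function $g$ with $|g(\mathbf 0)|\ge3$, with $Q(g)\le(1+o(1))/M$, and with support size $m_0\le(1+o(1))M$ as $N\to\infty$. Fix $N$ so large that $g(\mathbf 0)^2\ge4m_0Q(g)$.

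Let $X$ be the support of $g^{\otimes t}$, so that $m=m_0^t$. Let $C$ be the term requiring all $t\ell N$ attributes to be zero. By (1), $\|C\|_X\ge2^t$. Lemma 1 gives $\|1\|_X\le1$. Thus $f=2C-1$, which is a tree with $t\ell N+1$ leaves, has $\|f\|_X\ge2^t$. ■

If the labels are given by $f$, the minimal regularized least squares risk tends to $\|f\|_X^2$ as $\lambda\to0$. So the least squares test of [5], run with $\tilde k$, is a lower bound on the cost complexity for all samples and all $\lambda$ if and only if $\epsilon\ge1$.

## 5 Complexity Bounds for Normal Forms

In [5] the bounds for trees and DNF are both linear in the size. One might expect Theorem 3 to extend to DNF, at least with an exponent that tends to zero for large $\epsilon$. In fact the exponent is 2 for every $\epsilon\ge1$.

**Theorem 6** *(i) If $\epsilon\ge1$, every sample fitted by a DNF with $s$ terms has $\Gamma\le(2s+1)^2$.*

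*(ii) For every $\epsilon>0$ there is $c>0$ such that, for all sufficiently large $s$, some sample fitted by a DNF with at most $s$ terms has*

$$\Gamma\ge c\,s^2/\log^8s.$$

For (ii) we build examples in which each of a few blocks of attributes falsifies some of the terms. Together the blocks falsify either all terms or all but one. A separator of small norm can tell these cases apart only by taking large values at points where many terms are true, and we then add examples that penalize such values.

The counting is done by the following polynomial. Norms of polynomials are norms of their coefficient vectors. The use of squares as interpolation nodes follows Špalek [10].

**Lemma 7** *Let $L\ge24$, $r\ge1$ and $q\ge1$ be integers, and put $T=Lr^2$ and $p=2rT$. There is a polynomial $G(z,u_1,\dots,u_r)$, of degree at most $T$ in $z$ and less than $p+q$ in each $u_i$, such that:*

*(a) $G$ is divisible by $1-z$ and by each $1-zu_i$;*

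*(b) $G=(z-1)P(u_1,\dots,u_r)+D$, where $P$ has nonnegative coefficients with sum one, $D$ is divisible by $z$, and $\|D\|_1\le24/L$;*

*(c) $\|G\|_2^2\le9q^{-r}$.*

**Proof** Take the nodes $t_0=1$ and $t_j=Lj^2$ for $1\le j\le r$, with Lagrange weights $\omega_j=\prod_{i\ne j}t_i/(t_i-t_j)$. Then $\sum_j\omega_jh(t_j)=h(0)$ for every polynomial $h$ of degree at most $r$. Applying this to falling factorials shows that

$$\Phi(z)=-1+\sum_{j=0}^r\omega_jz^{t_j}$$

is divisible by $(1-z)^{r+1}$. For $j\ge1$,

$$|\omega_j|=\frac1{Lj^2-1}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{(L-1)j^2}.$$

Hence $\sum_{j\ge1}|\omega_j|\le4/L$. The weights sum to one, so also $|\omega_0-1|\le4/L$. Therefore $\Phi=z-1+D_0$, where $\|D_0\|_1\le8/L$ and $D_0(0)=D_0(1)=0$.

Put $\Phi_j=\Phi/(1-z)^j$. Exact division of a polynomial of degree at most $T$ by $1-z$ replaces its coefficients by at most $T$ partial sums. It thus multiplies the $1$-norm by at most $T$. This gives $\|\Phi_1\|_1\le1+8T/L\le9T/L$, and

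$$\|\Phi_j\|_1\le9T^j/L\qquad(1\le j\le r).$$

Write $\sigma_p(u)=(1+u+\dots+u^{p-1})/p$, and similarly $\sigma_q$. Define

$$H=\Phi_r(z)\prod_{i=1}^r(1-zu_i)\,\sigma_p(u_i),\qquad G=H\prod_{i=1}^r\sigma_q(u_i).$$

The degree bounds and (a) are immediate. From the identity

$$(1-zu)\sigma_p(u)=(1-z)\sigma_p(u)+z(1-u^p)/p$$

we obtain

$$H=\sum_{I\subseteq\{1,\dots,r\}}z^{|I|}\,\Phi_{|I|}(z)\prod_{i\in I}\frac{1-u_i^p}p\prod_{i\notin I}\sigma_p(u_i).$$

So $H-(z-1)\prod_i\sigma_p(u_i)$ is divisible by $z$, and its $1$-norm is at most

$$\frac8L+\frac9L\sum_{j=1}^r\binom rj\Big(\frac{2T}p\Big)^j\le\frac{8+9(e-1)}L\le\frac{24}L.$$

Multiplication by $\prod_i\sigma_q(u_i)$ does not increase the $1$-norm. This proves (b), with $P=\prod_i\sigma_p(u_i)\sigma_q(u_i)$. Finally $\|H\|_1\le3$, so $\|G\|_2\le\|H\|_1\,\|\prod_i\sigma_q(u_i)\|_2\le3q^{-r/2}$, which is (c). ■

**Proof of Theorem 6** For (i), Lemma 2 gives $\|C\|_X\le1$ for each single term, including the empty one. If $C_1,\dots,C_s$ are the terms of the DNF, then $-1+2\sum_jC_j$ is feasible in (2) and has norm at most $2s+1$.

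For (ii), let $L$ be large and let $r$ be the least integer with $(1-\theta^4)^r\le L^{-4}$. Apply Lemma 7 with $q=\lceil\theta^{-2}\rceil p$, and set $s=T+r(p+q)$. Then $r=O(\log L)$ and $s=O(L\log^4L)$, with constants depending on $\epsilon$. It suffices to construct a sample, fitted by $s$ terms, with $\Gamma\ge\theta^2L^2/300$.

*The formula.* A *symbol* is a word in $\{1,\dots,s\}^s$ together with a length $a\in\{0,\dots,s\}$. The first $a$ letters of the word are *active*. The remaining letters serve only to adjust the counts below.

There are $r+1$ blocks of attributes, indexed by $0,\dots,r$, each with one attribute per symbol. A tuple of $r+1$ symbols is encoded by setting the corresponding attribute of each block to one and all others to zero. There are also *flag* attributes, which are zero unless stated otherwise.

For $1\le j\le s$, the term $C_j$ requires that all flags be zero, and that every attribute whose symbol has $j$ as an active letter be zero. The labels are given by $C_1\vee\dots\vee C_s$.

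A *configuration* is a tuple of $r+1$ symbols whose active letters are all distinct. If its lengths are $\mathbf a=(a_0,\dots,a_r)$, it satisfies exactly $t=s-\sum_ia_i$ terms. The number of configurations with lengths $\mathbf a$ is

$$N_t=\frac{s!}{t!}\,s^{rs+t}=N_0\,\frac{s^t}{t!}\ge N_0.$$

Let $U_{\mathbf a}$ be the uniform distribution on them. Its marginal on the blocks other than $i$ is uniform on the tuples with the prescribed lengths and distinct active letters. In particular, this marginal does not depend on $a_i$.

*A short vector in feature space.* Associate the monomial $z^tu_1^{b_1}\cdots u_r^{b_r}$ with the lengths

$$a_i=p+q-b_i\quad(1\le i\le r),\qquad a_0=s-t-\sum_{i=1}^ra_i.$$

For the monomials of $G$ these are nonnegative, by the choice of $s$. Write $G_{\mathbf a}$ for the corresponding coefficient, and let $\mu=\sum_{\mathbf a}G_{\mathbf a}U_{\mathbf a}$.

The sum of $G_{\mathbf a}$ over any one $a_i$, with the other lengths fixed, is zero. For $i=0$ this sum is a coefficient of $G$ at $z=1$. For $i\ge1$, fixing the other lengths fixes $t-b_i$ and all $b_j$ with $j\ne i$, so the sum is a coefficient of $G$ at $u_i=1/z$. Both vanish by (a). It follows that summing $\mu$ over the symbol in any one block gives zero.

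For two tuples of symbols $\mathbf v,\mathbf v'$ we have

$$\theta^{\Delta(\mathbf v,\mathbf v')}=\prod_{i=0}^r\big(\theta^2+(1-\theta^2)\mathbf 1[v_i=v_i']\big).$$

When this product is expanded in $Q(\mu)$, every summand that omits an indicator vanishes. With (c) we obtain

$$Q(\mu)=(1-\theta^2)^{r+1}\|\mu\|_2^2\le(1-\theta^2)^r\,\frac{\|G\|_2^2}{N_0}\le\frac{9(1-\theta^2)^r}{q^rN_0}.$$

By (b), $\mu=\mu_1-\mu_0+\nu$. Here $\mu_t$ is a probability distribution on configurations that satisfy exactly $t$ terms. The remainder $\nu$ is supported on configurations that satisfy at least one term, and $w:=\|\nu\|_1\le24/L$.

The supports of $\mu_0$ and $\mu_1$ together contain at most

$$M:=(p+q)^r(1+s)N_0$$

points. Since $(p+q)/q\le1+\theta^2$, for large $L$ we have

$$Q(\mu)\le\frac{9(1+s)(1-\theta^4)^r}M\le\frac1{L^2M}.\tag{10}$$

*The sample.* The signs of $\mu_1-\mu_0$ agree with the labels. It remains to reduce the support of $\nu$ and to deal with its negative part. By (4), there are $M$ draws $\mathbf v_1,\dots,\mathbf v_M$ with

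$$Q(\mu_1-\mu_0+\hat\nu)\le Q(\mu)+w^2/M.$$

A draw of positive sign agrees with its label, and we keep it. For a draw $\mathbf v_j$ of negative sign, let $\mathbf v_j^*$ be $\mathbf v_j$ with a flag of its own set to one. This point has label $-1$. Replace the summand $-\frac wM\delta_{\mathbf v_j}$ of $\hat\nu$ by $-\frac w{\theta M}\delta_{\mathbf v_j^*}$. Let $g$ be the function obtained from $\mu_1-\mu_0+\hat\nu$ by all these replacements.

Write $\psi(\mathbf v_j^*)=\theta\psi(\mathbf v_j)+\xi_j$. Evaluating the kernel shows that the $\xi_j$ are orthogonal to each other and to the feature vectors of all unflagged points, and that $\|\xi_j\|^2=1-\theta^2$. The replacements therefore increase $Q$ by at most $w^2(1-\theta^2)/(\theta^2M)$. Together with (10) this gives

$$Q(g)\le Q(\mu)+\frac{w^2}{\theta^2M}\le\frac{577}{\theta^2L^2M}.$$

Take $X=\operatorname{supp}g$. Then $m\le2M$, the signs of $g$ agree with the labels, and $\|g\|_1\ge2$. By (3), $\Gamma\ge2\theta^2L^2/577\ge\theta^2L^2/300$. ■

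Every literal in this formula is negative. Complementing all attributes preserves the kernel, so (ii) holds for monotone DNF as well.

## 6 Discussion

Table 1 compares the guarantees for unit weights.

Table 1: Bounds on $R^2/\rho^2$ for $\epsilon=1$ and formulae of size $s$.

| Formula | From [5] | In any dimension | Sharpness |
|---|---|---|---|
| Decision tree | $2^ns$ | $ms$ | attained by parity |
| DNF | $2^n(1+4s)$ | $m(2s+1)^2$ | within a factor $O(\log^8s)$ |

**Scope of the Test** The rescaled certificate detects complexity that arises from nearby examples. If $\epsilon=1$ and all pairwise distances are at least $\log_2(2m)$, diagonal dominance gives $\Gamma\le2$ for every labelling, and the test is uninformative.

The trees of [5] are defined more generally, as partitions of the input domain into terms. For $\epsilon=1$, Lemma 2 extends Theorem 3 and Corollary 4 to all such partitions whose terms are disjoint on the whole cube. It does not cover terms that are exclusive only on the sample.

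**Open Questions** We have not determined the worst value of $\Gamma$ for $\epsilon<1$. Theorem 5 concerns interpolation of a tree, which is more demanding than separation. The samples in Theorem 6 have size at least exponential in $s$, and we do not know whether polynomially many examples suffice for $\Gamma=s^{2-o(1)}$.

**Conclusion** In the kernel test for decision trees, the size of the cube can be replaced by the size of the sample at no computational cost. After this change, trees and normal forms obey different laws. For unit weights, a certificate of value $\Gamma$ proves that $\Gamma$ leaves are needed, but only that about $\sqrt\Gamma$ terms are needed, and neither exponent can be improved.
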